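\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{On Sharp Bounds for the Separation of Spacecraft\\ Between Impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the distance between two spacecraft during the coast between adjacent impulses. The known bound, due to Shakouri, needs linearized dynamics, a circular target orbit, and a flight time below half a period. Here the exact two-body dynamics are used, at any eccentricity and any separation. If each spacecraft sweeps less than half a revolution, it is proved that their distance, divided by the geometric mean of their orbital radii, obeys a closed-form bound which depends only on the four end positions. Mirror-image arcs that do not cross their mirror attain the bound. The same method gives the smallest bounding radius for the linearized motion, for all end distances and all transfer angles below $\pi$. Under an explicit condition on the end distances, this radius remains valid in the exact dynamics after a correction of second relative order, and for a circular target this order is optimal. Finally, the best constant in Shakouri's inequality is found for the Clohessy-Wiltshire model at all flight times between half a period and one period. Two numerical examples illustrate the bounds.
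\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} impulsive formation flying, a Chaser Spacecraft (CS) is steered through a sequence of positions relative to a Target Spacecraft (TS). The designer selects the positions and the times of the impulses, but the path constraints must also hold during the coasts. It is therefore useful to know how far the CS can travel from the TS in terms of the data at the two ends of a coast.

Shakouri \cite{shakouri} studied this question for the Clohessy-Wiltshire (CW) model \cite{cw}. Let $\kappa$ be the mean motion of the TS, and let the relative position $r$ go from $r_0$ to $r_1$ in a time $\tau<\pi/\kappa$. Theorem 2 of \cite{shakouri}, the main result of that paper, states that
\begin{equation}\label{eq:old}
\|r(t)\|\le\sigma(\kappa\tau)\sqrt{\|r_0\|^2+\|r_1\|^2},\qquad
\sigma(\Theta)=\begin{cases}1,&0\le\Theta\le\pi/2,\\ \sec(\Theta/2)/\sqrt2,&\pi/2\le\Theta<\pi.\end{cases}
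\end{equation}
Its derivation uses spectral properties of the transition matrices which are reported there as analytically or numerically evaluated. We know of no later improvement of \eqref{eq:old}.

Other distance estimates start from different data. Gurfil and Kholshevnikov \cite{gurfil} studied the extreme distances between two Keplerian orbits with given elements. Takubo and D'Amico \cite{takubo} bounded the closest approach in eccentric formations through relative orbital elements. Condie et al. \cite{condie} bounded the remainder of the linearized gravity for two-impulse planning. That remainder is quadratic in the separation, so treating it as a disturbance would add a margin of first relative order to \eqref{eq:old}.

The underlying boundary value problems are classical. Iorfida et al. \cite{iorfida} analyzed the out-of-plane component of the primer vector, which solves the same equation as the extremal motions of our linear result. Existence and uniqueness of the direct arc in Lambert's problem are known, and proofs are given by Albouy and Ure\~na \cite{albouy}. Our first theorem can be read as a quantitative form of this uniqueness.

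In this paper, the assumptions of a circular orbit and of a small separation are both removed. Let $R_T,R_C$ be the orbital radii, and let $\chi=\|r\|/\sqrt{R_TR_C}$ have end values $\chi_0,\chi_1$. If the transfer angles $\Theta_T,\Theta_C$ are less than $\pi$, then the exact two-body motion satisfies
\begin{equation}\label{eq:intro}
\chi(t)\le\sqrt{\sigma(\Theta_T)\sigma(\Theta_C)}\,\sqrt{\chi_0^2+\chi_1^2}.
\end{equation}
This follows from a stronger pointwise inequality whose equality cases are determined (Theorem \ref{th1}), and which is the main contribution. For the linearized motion with $\Theta_T<\pi$, the smallest possible radius is found (Corollary \ref{cor1}). It gives an analytic proof of \eqref{eq:old} and is smaller by a factor of up to $\sqrt2$. Under an explicit condition, the exact motion obeys the same bound up to a second-order correction (Theorem \ref{th2}), which cannot be omitted (Proposition \ref{prop1}). Bounded perturbations are admitted when minimum radii are known (Proposition \ref{prop2}). Lastly, for the CW model, the best constant in \eqref{eq:old} is found for $\pi<\kappa\tau<2\pi$ (Theorem \ref{th3}).

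The tools are borrowed from other fields. Comparing the norm of a vector solution with a scalar solution is the idea of Sturm and Rauch \cite{hartman,rauch}, used here with the generalized maximum principle \cite{protter}. Geometric means of positive solutions are standard supersolutions in the theory of Hardy inequalities \cite{devyver}. The identity \eqref{eq:key} is of a type familiar from the $p$-Laplace equation \cite{lindqvist}. What is new is their combination for a pair of orbits and the resulting bounds.

Section II gives the models and the comparison lemmas. Section III contains the theorems and their use in impulse design. Examples and limitations are given in Section IV, and Section V concludes.

\section{Preliminaries}
\subsection{Notation}
The Euclidean norm is $\|\cdot\|$ and the transpose is $(\cdot)^\top$. A coast occupies the interval $[0,\tau]$, and the subscripts $0$ and $1$ on $r$, $\chi$, and $\xi$ refer to $t=0$ and $t=\tau$. The index $k\in\{T,C\}$ refers to the TS or the CS. The inertial position measured from the attracting center is $p_k$, and
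$$R_k=\|p_k\|,\qquad r=p_C-p_T.$$
The norm of $r$ is the same in inertial and in rotating axes.

\subsection{System Model and Essentials}
\begin{assumption}\label{ass1}
On $[0,\tau]$, both spacecraft satisfy $R_k>0$ and
\begin{equation}\label{eq:model}
\ddot p_k=-q_kp_k,\qquad q_k(t)=\gamma(R_k(t)),
\end{equation}
where $\gamma:(0,\infty)\to\mathbb R$ is continuously differentiable and nonincreasing.
\end{assumption}

The \emph{two-body model} is the case $\gamma(R)=\mu/R^3$. The angular momentum $H_k=\|p_k\times\dot p_k\|$ is constant, and the angle swept up to time $t$ is
$$\theta_k(t)=H_k\zeta_k(t),\qquad \zeta_k(t)=\int_0^tR_k^{-2}\,dt'.$$
The transfer angle is $\Theta_k=\theta_k(\tau)$. As in \cite{albouy}, an arc with $\Theta_k<\pi$ is called \emph{direct}. For a direct arc, $\Theta_k$ is simply the angle between $p_k(0)$ and $p_k(\tau)$.

\begin{assumption}\label{ass2}
Both arcs are direct.
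\end{assumption}

Linearizing the two-body model about the TS gives
\begin{equation}\label{eq:lin}
\ddot r=-q_T\left(r-3R_T^{-2}p_Tp_T^\top r\right),
\end{equation}
which is the Tschauner-Hempel model \cite{th} in inertial axes. If the TS is on a circle of radius $\alpha$, then $\kappa=\sqrt{\mu/\alpha^3}$ and $\Theta_T=\kappa\tau$. In radial, along-track, and normal components, \eqref{eq:lin} then becomes the CW model
\begin{equation}\label{eq:cw}
x''=3x+2y',\qquad y''=-2x',\qquad z''=-z,
\end{equation}
where the derivatives are taken with respect to $\kappa t$.

\subsection{Definitions}
\begin{definition}
The normalized separations are $\chi=\|r\|/\sqrt{R_TR_C}$ and $\xi=\|r\|/R_T$.
\end{definition}

\begin{definition}
The weights of a direct arc are
\begin{equation}\label{eq:weights}
f_k=\frac{\sin(\Theta_k-\theta_k)}{\sin\Theta_k},\qquad g_k=\frac{\sin\theta_k}{\sin\Theta_k}.
\end{equation}
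If $H_k=0$, they are $g_k=\zeta_k/\zeta_k(\tau)$ and $f_k=1-g_k$.
\end{definition}

The weights are positive on $(0,\tau)$. Since each arc is planar,
\begin{equation}\label{eq:interp}
\frac{p_k}{R_k}=f_k\frac{p_k(0)}{R_k(0)}+g_k\frac{p_k(\tau)}{R_k(\tau)}.
\end{equation}

\begin{definition}
For $a,b\ge0$ and $0\le\Theta<\pi$, let
\begin{equation}\label{eq:beta}
\beta(a,b,\Theta)=\begin{cases}
\max\{a,b\},&\text{if }\min\{a,b\}\le\max\{a,b\}\cos\Theta,\\[1mm]
\dfrac{\sqrt{a^2+b^2-2ab\cos\Theta}}{\sin\Theta},&\text{otherwise.}
\end{cases}
\end{equation}
\end{definition}

In particular, $\beta(a,a,\Theta)=a\sec(\Theta/2)$.

\subsection{Comparison Analysis}
\begin{lemma}\label{lem1}
Let $f,g$ be the weights \eqref{eq:weights} for an angle $\Theta\in[0,\pi)$, and let $a,b\ge0$. Then
\begin{equation}\label{eq:max}
\max\,(af+bg)=\beta(a,b,\Theta)\le\sigma(\Theta)\sqrt{a^2+b^2},
\end{equation}
where the maximum is taken along the arc. The inequality is strict unless $\Theta=\pi/2$, or $\Theta<\pi/2$ and $ab=0$, or $\Theta>\pi/2$ and $a=b$.
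\end{lemma}
\begin{IEEEproof}
The cases $\Theta=0$ and $a=b=0$ are immediate. Otherwise,
$$af+bg=a\cos\theta+\frac{b-a\cos\Theta}{\sin\Theta}\sin\theta$$
is a nonnegative sinusoid on $[0,\Theta]$, so it is concave there. Its end slopes show that the maximum is interior exactly when $b>a\cos\Theta$ and $a>b\cos\Theta$. The maximum then equals the amplitude, which gives \eqref{eq:beta}. Next,
$$f^2+g^2=\frac{1-\cos\Theta\cos(\Theta-2\theta)}{\sin^2\Theta}\le\sigma(\Theta)^2.$$
Here equality holds only at the ends if $\Theta<\pi/2$, and only at the midpoint if $\Theta>\pi/2$. The Cauchy-Schwarz inequality and its equality case complete the proof.
\end{IEEEproof}

It follows from \eqref{eq:max} that $\beta$ is nondecreasing in $a$ and $b$.

\begin{lemma}\label{lem2}
Along a solution of \eqref{eq:model}, let $w=R_k\,Y(\zeta_k)$ with $Y\in C^2$. Then
\begin{equation}\label{eq:binet}
\ddot w+q_kw=R_k^{-3}\left(\frac{d^2Y}{d\zeta_k^2}+H_k^2Y\right).
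\end{equation}
In particular, $R_kf_k$ and $R_kg_k$ solve $\ddot w+q_kw=0$ on a direct arc.
\end{lemma}
\begin{IEEEproof}
Since $\dot\zeta_k=R_k^{-2}$, two differentiations give $\ddot w=\ddot R_kY+R_k^{-3}d^2Y/d\zeta_k^2$. Now insert the radial equation $\ddot R_k=-q_kR_k+H_k^2R_k^{-3}$.
\end{IEEEproof}

\begin{lemma}[Geometric mean]\label{lem3}
Let $w_k>0$ solve $\ddot w_k+q_kw_k=0$ on an interval for $k=T,C$, and let $\bar q=(q_T+q_C)/2$. Then $w=\sqrt{w_Tw_C}$ satisfies $\ddot w+\bar qw\le0$.
\end{lemma}
\begin{IEEEproof}
The functions $l_k=\dot w_k/w_k$ satisfy $\dot l_k=-q_k-l_k^2$, and $\dot w/w=(l_T+l_C)/2$. Hence
$$\frac{\ddot w}{w}=-\bar q-\frac{l_T^2+l_C^2}{2}+\frac{(l_T+l_C)^2}{4}=-\bar q-\frac{(l_T-l_C)^2}{4}.$$
\end{IEEEproof}

\begin{lemma}[Comparison]\label{lem4}
Let $q$ be continuous on $[0,\tau]$, and suppose that some positive $\psi\in C^2[0,\tau]$ satisfies $\ddot\psi+q\psi\le0$. Let $\varepsilon\ge0$, and let $r\in C^2([0,\tau];\mathbb R^3)$ satisfy
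$$r^\top\ddot r\ge-q\|r\|^2-\varepsilon\|r\|.$$
Let $w\in C[0,\tau]\cap C^2(0,\tau)$ be nonnegative, with $\ddot w+qw\le-\varepsilon$ and with $w\ge\|r\|$ at both ends. Then $\|r\|\le w$ on $[0,\tau]$. If $w>0$ on $(0,\tau)$ and equality holds at one interior time, then it holds at all times.
\end{lemma}
\begin{IEEEproof}
Put $u=\|r\|$ and $d=u-w$. Wherever $u>0$,
\begin{equation}\label{eq:norm}
\ddot u=\frac{r^\top\ddot r}{u}+u\left\|\frac{\mathrm d}{\mathrm dt}\frac ru\right\|^2\ge-qu-\varepsilon,
\end{equation}
and therefore $\ddot d+qd\ge0$.

Suppose that $d>0$ somewhere, and take a maximal open interval on which this holds. There $u>0$, and $d$ vanishes at both ends. The function $Z=d/\psi$ satisfies
$$\frac{\mathrm d}{\mathrm dt}(\psi^2\dot Z)=\psi(\ddot d+qd)-d(\ddot\psi+q\psi)\ge0.$$
At its positive maximum $\dot Z=0$, so $\dot Z\ge0$ from then on. Thus $Z$ cannot return to zero, which is a contradiction.

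For the last claim, let $d(t_*)=0$ at an interior time. Then $\dot d(t_*)=0$, and $u>0$ near $t_*$. There the nonnegative function $-d$ satisfies $-\ddot d\le\max|q|\,(-d)$. Integrating twice on $|t-t_*|\le\delta$ gives $\max(-d)\le\frac12\delta^2\max|q|\max(-d)$, so $d=0$ near $t_*$. The zero set of $d$ is thus both open and closed in $(0,\tau)$.
\end{IEEEproof}

\section{Main Results}
\subsection{Trajectory Boundedness in the Exact Dynamics}
We call the two arcs a \emph{mirror pair} if there is a constant unit vector $n$ such that
\begin{equation}\label{eq:mirror}
p_C=p_T-2(n^\top p_T)n,\qquad n^\top p_T\ge0\quad\text{on }[0,\tau].
\end{equation}
A reflection maps solutions of \eqref{eq:model} to solutions, so these are exact motions.

\begin{theorem}\label{th1}
Under Assumptions \ref{ass1} and \ref{ass2}, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item At every $t\in[0,\tau]$,
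\begin{equation}\label{eq:point}
\chi\le\chi_0\sqrt{f_Tf_C}+\chi_1\sqrt{g_Tg_C}.
\end{equation}
\item The whole coast satisfies
\begin{equation}\label{eq:global}
\max_{[0,\tau]}\chi\le\sqrt{\beta(\chi_0,\chi_1,\Theta_T)\,\beta(\chi_0,\chi_1,\Theta_C)},
\end{equation}
and hence \eqref{eq:intro}.
\item A mirror pair gives equality in \eqref{eq:global}, and in \eqref{eq:point} at all times. Conversely, suppose that $\gamma$ is strictly decreasing, as in the two-body model. If two distinct arcs give equality in \eqref{eq:point} at one interior time, then they are a mirror pair.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Subtracting the two equations \eqref{eq:model} gives $\ddot r=-\bar qr+\frac12(q_T-q_C)(p_C+p_T)$. Therefore
\begin{equation}\label{eq:key}
r^\top\ddot r=-\bar q\|r\|^2+\tfrac12(q_T-q_C)(R_C^2-R_T^2)\ge-\bar q\|r\|^2,
\end{equation}
because $\gamma$ is nonincreasing. Define
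\begin{align*}
w&=\chi_0\sqrt{(R_Tf_T)(R_Cf_C)}+\chi_1\sqrt{(R_Tg_T)(R_Cg_C)},\\
\psi&=\sqrt{R_T(f_T+g_T)\,R_C(f_C+g_C)}.
\end{align*}
By Lemmas \ref{lem2} and \ref{lem3}, $\ddot w+\bar qw\le0$ on $(0,\tau)$ and $\ddot\psi+\bar q\psi\le0$. Moreover, $\psi>0$ on $[0,\tau]$, and $w=\|r\|$ at both ends. Lemma \ref{lem4} with $q=\bar q$ and $\varepsilon=0$ gives $\|r\|\le w$, which is (i).

By the Cauchy-Schwarz inequality, the right-hand side of \eqref{eq:point} is at most
$$\sqrt{(\chi_0f_T+\chi_1g_T)(\chi_0f_C+\chi_1g_C)}.$$
Applying Lemma \ref{lem1} to each factor proves (ii).

The arcs of a mirror pair have the same radii and weights, and $\chi=2n^\top p_T/R_T$. By \eqref{eq:interp}, $\chi=\chi_0f_T+\chi_1g_T$, which gives both equalities.

For the converse, (i) shows that distinct arcs have $(\chi_0,\chi_1)\ne(0,0)$. So $w>0$ on $(0,\tau)$, and Lemma \ref{lem4} gives $u=\|r\|=w$ throughout. By \eqref{eq:norm} and \eqref{eq:key},
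$$0\ge\ddot u+\bar qu=\frac{(q_T-q_C)(R_C^2-R_T^2)}{2u}+u\left\|\frac{\mathrm d}{\mathrm dt}\frac ru\right\|^2.$$
Both terms on the right are nonnegative, so both vanish. Hence $R_C=R_T$, and $r=-un$ for a constant unit vector $n$. Expanding $\|p_T-un\|^2=R_T^2$ gives $u=2n^\top p_T$, which is \eqref{eq:mirror}.
\end{IEEEproof}

The right-hand side of \eqref{eq:global} is computed from the four end positions alone. It contains neither $\tau$ nor $\gamma$, and no Lambert problem has to be solved. Since $R_C\le R_T+\|r\|$, it also bounds the ordinary distance through
$$\|r\|\le R_T\,\chi\left(\chi/2+\sqrt{1+\chi^2/4}\right).$$

\begin{remark}\label{rem1}
For any TS arc with $0<\Theta_T<\pi$, the bound is attained for all prescribed $\chi_0,\chi_1\ge0$ such that
$$\chi_0^2+\chi_1^2-2\chi_0\chi_1\cos\Theta_T\le4\sin^2\Theta_T.$$
Indeed, the two end values of $2n^\top p_T/R_T$ fix the in-plane part of $n$, and this condition says that its norm is at most one. A normal component completes $n$ to a unit vector, and \eqref{eq:interp} gives $n^\top p_T\ge0$.
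\end{remark}

\begin{remark}
Neither assumption can be dropped. If $\Theta_T=\pi$, rotating the arc about the line through its ends gives a different arc with $\chi_0=\chi_1=0$. If $\gamma$ is not nonincreasing, place both spacecraft at rest on one ray with $R_C>R_T$ and $q_C>q_T$. At that instant $\ln(R_C/R_T)$ has zero first derivative and second derivative $q_T-q_C<0$. So $\chi=2\sinh(\frac12\ln(R_C/R_T))$ has a strict local maximum, and \eqref{eq:global} fails on a short interval around it.
\end{remark}

\subsection{Bounds in Terms of the End Distances}
The bound \eqref{eq:old} uses only the TS arc and the two numbers $\|r_0\|$ and $\|r_1\|$. This subsection uses the same data, beginning with the linear counterpart of Theorem \ref{th1}.

\begin{corollary}\label{cor1}
Let the TS follow a direct two-body arc. Every solution of \eqref{eq:lin} satisfies
\begin{equation}\label{eq:linbound}
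\xi\le\xi_0f_T+\xi_1g_T\le\beta(\xi_0,\xi_1,\Theta_T).
\end{equation}
For all $\xi_0,\xi_1\ge0$, some solution attains the first bound at all times. In particular, for the CW model with $\kappa\tau<\pi$, the smallest TS-centered ball containing all coasts with given end distances has radius $\beta(\|r_0\|,\|r_1\|,\kappa\tau)$.
\end{corollary}
\begin{IEEEproof}
Equation \eqref{eq:lin} gives $r^\top\ddot r\ge-q_T\|r\|^2$. Apply Lemma \ref{lem4} with $w=R_T(\xi_0f_T+\xi_1g_T)$ and $\psi=R_T(f_T+g_T)$, and then Lemma \ref{lem1}. If $n$ is a unit normal to a plane containing the center and the TS arc, then $r=wn$ solves \eqref{eq:lin} by Lemma \ref{lem2}.
\end{IEEEproof}

By Lemma \ref{lem1}, this proves \eqref{eq:old} and improves it strictly outside the three cases listed in that lemma. The next theorem carries \eqref{eq:linbound} over to the exact dynamics.

\begin{theorem}\label{th2}
Consider the two-body model with $0<\Theta_T<\pi$. Let $\ell=H_T^2/\mu$ and $R^+=\max_{[0,\tau]}R_T$. For some $\eta\in(0,1)$, define $\omega>1$ by
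\begin{equation}\label{eq:omega}
\omega^2=1+\frac{R^+}{8\ell}\left[(1-\eta^2)^{-3/2}-1\right],
\end{equation}
and let the prescribed relative positions $r_0,r_1$ satisfy
\begin{equation}\label{eq:cond}
\omega\Theta_T<\pi,\qquad\beta(\xi_0,\xi_1,\omega\Theta_T)\le\eta.
\end{equation}
Then there is exactly one direct CS arc with these end positions, and along it
\begin{equation}\label{eq:tube}
\frac{\|r\|}{R_T}\le Y(\theta_T):=\frac{\xi_0\sin\big(\omega(\Theta_T-\theta_T)\big)+\xi_1\sin(\omega\theta_T)}{\sin(\omega\Theta_T)}\le\beta(\xi_0,\xi_1,\omega\Theta_T).
\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: A one-sided estimate.} Let $F(t,r)$ be the exact gravitational acceleration at $p_T+r$ minus that at $p_T$. Suppose that $\xi\le\eta$, and put $\epsilon=1-R_C^2/R_T^2$. The identity in \eqref{eq:key} can be rearranged as
\begin{equation}\label{eq:exact}
-r^\top F=q_TR_T^2\left\{\xi^2+\tfrac12\left[(1-\epsilon)^{-3/2}-1\right](\xi^2-\epsilon)\right\}.
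\end{equation}
The second term in braces is positive only if $0<\epsilon<\xi^2$. In that case, with $N=(1-\eta^2)^{-3/2}-1$, convexity gives $(1-\epsilon)^{-3/2}-1\le N\epsilon/\eta^2$. Also $\epsilon(\xi^2-\epsilon)\le\xi^4/4\le\xi^2\eta^2/4$. So that term is at most $N\xi^2/8$. Define
$$q=q_T+(\omega^2-1)\frac{H_T^2}{R_T^4}=q_T\left(1+\frac{NR^+}{8R_T}\right).$$
We have shown that
\begin{equation}\label{eq:oneside}
r^\top F(t,r)\ge-q\|r\|^2\quad\text{whenever }\|r\|\le\eta R_T.
\end{equation}

\emph{Step 2: An arc inside the tube.} Let $\lambda=\min\{1,\eta R_T/\|r\|\}$, with $\lambda=1$ at $r=0$, and put $\widetilde F(t,r)=F(t,\lambda r)$. By \eqref{eq:oneside},
$$r^\top\widetilde F\ge-\lambda q\|r\|^2\ge-q\|r\|^2\quad\text{for all }r.$$
A second-order system with a continuous and bounded right-hand side has a solution for any two prescribed end positions, by Schauder's theorem \cite[Ch.~XII, Sec.~4]{hartman}. Let $r$ be such a solution of $\ddot r=\widetilde F(t,r)$.

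By \eqref{eq:binet}, both $w=R_TY(\theta_T)$ and $\psi=R_T\cos\big(\omega(\theta_T-\Theta_T/2)\big)$ solve $\ddot w+qw=0$. Since $\omega\Theta_T<\pi$, we have $w\ge0$ and $\psi>0$. Lemmas \ref{lem4} and \ref{lem1} now give \eqref{eq:tube}. By \eqref{eq:cond}, $\lambda=1$ along this solution, so $p_T+r$ is a true two-body arc.

\emph{Step 3: The arc is direct.} This is clear if $\xi_0=\xi_1=0$. Otherwise, let $\theta_*$ maximize $Y$ on $[0,\Theta_T]$, and put $\phi=\theta_T-\theta_*$. Since $Y'(\theta_*)\phi\le0$ and $\omega|\phi|<\pi$,
$$0\le Y(\theta_T)=Y(\theta_*)\cos\omega\phi+\omega^{-1}Y'(\theta_*)\sin\omega\phi\le Y(\theta_*)\cos\omega\phi.$$
Hence $|\phi|\le\pi/(2\omega)<\pi/2$, and $Y(\theta_T)\le\eta\cos\phi<\cos\phi$. Let $n$ be the direction of the TS at $\theta_*$. Then
$$n^\top p_C\ge R_T\cos\phi-\|r\|>0.$$
So the CS never occupies two opposite directions, and $\Theta_C<\pi$. Uniqueness follows by applying Theorem \ref{th1} to two direct arcs with the same ends.
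\end{IEEEproof}

For a circular TS, $\omega^2=1+\frac3{16}\eta^2+O(\eta^4)$. Thus the nonlinearity changes the worst-case radius only at second relative order, although the neglected force is of first relative order. Neither this order nor the coefficient $3/16$ can be improved.

\begin{proposition}\label{prop1}
Consider the two-body model with a circular TS, in units where $\mu=\alpha=1$.
\begin{enumerate}[label=(\roman*)]
\item For any $\eta\in(0,1)$, Theorem \ref{th2} becomes false if \eqref{eq:omega} is replaced by a constant with $1\le\omega^2<1+\frac3{16}\eta^2$.
\item Fix $\tau\in(0,\pi)$. Let $\delta^*(\rho)$ be the supremum of $\|r(t)\|$ over all times and all direct CS arcs with $\|r_0\|=\|r_1\|=\rho$. There are constants $C_1,C_2>0$, depending on $\tau$, such that for all small $\rho$,
$$C_1\rho^3\le\delta^*(\rho)-\rho\sec(\tau/2)\le C_2\rho^3.$$
\end{enumerate}
\end{proposition}
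\begin{IEEEproof}
Use the time $s\in[-h,h]$, where $h=\tau/2$, and write $u(s)=\|r\|$.

(i) At $s=0$, choose $u=\eta$, $R_C^2=1-\eta^2/2$, and zero inertial relative velocity. This is possible because $1-\eta<R_C<1$. By \eqref{eq:norm} and \eqref{eq:exact}, $\ddot u(0)=-\omega_*^2\eta$, where
$$\omega_*^2=1+\tfrac14\left[(1-\eta^2/2)^{-3/2}-1\right]\ge1+\tfrac3{16}\eta^2>\omega^2.$$
For small $h$ the arc is direct, and
$$\beta\big(u(-h),u(h),2\omega h\big)\le\max\{u(\pm h)\}\sec\omega h=\eta\left[1-\tfrac12(\omega_*^2-\omega^2)h^2+O(h^3)\right]<\eta.$$
So \eqref{eq:cond} holds, while \eqref{eq:tube} fails at $s=0$.

(ii) For the upper bound, apply Theorem \ref{th2} with $\eta=2\rho\sec h$. Then $\omega=1+O(\rho^2)$, condition \eqref{eq:cond} holds for small $\rho$, and $\delta^*\le\rho\sec\omega h$.

For the lower bound, take the circular orbits
$$p_T=(\cos s,\ \sin s,\ 0),\qquad p_C=(1-\epsilon)(\cos\iota\cos\nu s,\ \sin\nu s,\ \sin\iota\cos\nu s),$$
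where $\nu=(1-\epsilon)^{-3/2}$. With $\lambda=2(1-\epsilon)(1-\cos\iota)$,
$$u(s)^2=\epsilon^2+2(1-\epsilon)\big[1-\cos((\nu-1)s)\big]+\lambda\cos s\cos\nu s.$$
Choose $\epsilon=j\lambda$ with $j>0$ fixed, and let $\lambda\to0^+$. The CS arc is then direct, and $\rho=u(\pm h)$ satisfies $\rho^2=\lambda\cos^2h+O(\lambda^2)$. Expansion gives
$$u(0)^2\cos^2h-\rho^2=\lambda^2\left[\tfrac32jh\sin h\cos h-j^2\left(\sin^2h+\tfrac94h^2\right)\right]+O(\lambda^3).$$
The bracket is positive if $j$ is small, and then $u(0)-\rho\sec h\ge C_1\rho^3$. By continuity, this family covers all small $\rho$.
\end{IEEEproof}

Perturbations can be included if lower bounds on the two radii are available.

\begin{proposition}\label{prop2}
Let $\ddot p_k=-\mu p_k/R_k^3+a_k(t)$ with $a_k$ continuous. Suppose that $R_k\ge\underline R_k>0$ and $\|a_C-a_T\|\le\varepsilon+L\|r\|$ on $[0,\tau]$, where $\varepsilon,L\ge0$. Put
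$$\nu=\sqrt{\tfrac\mu2\left(\underline R_T^{-3}+\underline R_C^{-3}\right)+L}.$$
If $\nu\tau<\pi$, then
$$\|r(t)\|\le\beta(\|r_0\|,\|r_1\|,\nu\tau)+\frac{\varepsilon}{\nu^2}\left(\sec\frac{\nu\tau}2-1\right).$$
\end{proposition}
\begin{IEEEproof}
The computation \eqref{eq:key} gives $r^\top\ddot r\ge-\nu^2\|r\|^2-\varepsilon\|r\|$. Apply Lemma \ref{lem4} with $q=\nu^2$, $\psi=\cos(\nu(t-\tau/2))$, and
$$w=\frac{\|r_0\|\sin(\nu(\tau-t))+\|r_1\|\sin\nu t}{\sin\nu\tau}+\frac{\varepsilon}{\nu^2}\left(\frac{\psi}{\cos(\nu\tau/2)}-1\right).$$
Lemma \ref{lem1} bounds the first term, and $\psi\le1$ bounds the second.
\end{IEEEproof}

\subsection{Coasts Longer Than Half a Period}
Lemma \ref{lem4} no longer applies to the CW model when $\kappa\tau\ge\pi$, and the in-plane motion must be estimated separately. Throughout this subsection,
$$h=\frac{\kappa\tau}2\in\left[\frac\pi2,\pi\right),\qquad c=-\cos h\in[0,1),\qquad S=\sin h,\qquad m=1+c,\qquad D=4S+3hc.$$
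Note that $S^2=m(1-c)$. One elementary inequality is needed first.

\begin{lemma}\label{lem5}
For $0<s\le h$, let $v=1-\cos s\in(0,m]$ and
$$P=\frac{(4S-3h\cos s)^2+4(\cos s+c)^2}{D^2},\qquad Q=\frac{36(h\sin s-sS)^2+(4\sin s+3cs)^2}{D^2}.$$
Then
\begin{equation}\label{eq:PQ}
(1-c)\left(\frac P{3m}+\frac Q{4v}\right)\le1.
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Two estimates in $h$.} Let $\varphi=h-\pi/2=\arcsin c$. Convexity of the tangent gives $1-S=c\tan(\varphi/2)\le2c\varphi/\pi$. Since $8/\pi<3$,
\begin{equation}\label{eq:D}
D\ge D_0:=4+\tfrac{3\pi}2c,\qquad\text{and}\qquad 4\le D_0\le4m^2.
\end{equation}
Next,
$$h-S=\frac\pi2-1+\int_0^c\sqrt{\frac{1+x}{1-x}}\,dx.$$
For $0\le x\le c$ we have $(1-c)/(1-x)\le1-c+x$. By the arithmetic-geometric mean inequality, the integrand multiplied by $\sqrt{1-c}$ is at most $1+x-c/2$, whose integral is $c$. Using also $\sqrt{1-c}\le1-c/2$, we obtain
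\begin{equation}\label{eq:hS}
\sqrt{1-c}\,(h-S)\le0.571+0.715c\le0.148D_0.
\end{equation}

\emph{Step 2: The term $Q$.} Since $(\sin s)/s$ decreases and $s\ge\sin s$,
$$0\le h\sin s-sS\le(h-S)\sin s.$$
The bound $s\le\pi\sin(s/2)$, the identity $v=2\sin^2(s/2)$, and the Cauchy-Schwarz inequality give
$$(4\sin s+3cs)^2\le2v\left(4\cos\tfrac s2+\tfrac{3\pi}2c\right)^2\le2vD_0\left(4\cos^2\tfrac s2+\tfrac{3\pi}2c\right)=2vD_0(D_0-2v).$$
Now use $\sin^2s=v(2-v)$, \eqref{eq:D}, \eqref{eq:hS}, and $18(0.148)^2<0.4$. The result is
\begin{equation}\label{eq:Q}
\frac{(1-c)Q}{4v}\le0.4\left(1-\frac v2\right)+(1-c)\left(\frac12-\frac v{4m^2}\right).
\end{equation}

\emph{Step 3: The term $P$.} As a function of $v$, $P$ is convex and equals $1$ at $v=m$. Hence
$$P\le\frac{(3h-4S)^2+4m^2}{D^2}+\frac vm.$$
Write $3h-4S=3(h-S)-S$. By \eqref{eq:hS} and $\sqrt{1-c}\,S\ge1-c$,
$$0<\sqrt{1-c}\,(3h-4S)\le0.713+3.145c.$$
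The square of the right-hand side is at most $0.51+14.4c$. Since $D\ge4$, $m\ge1$, and $m(1-c)\le1$,
\begin{equation}\label{eq:P}
\frac{(1-c)P}{3m}\le\frac{0.51+14.4c+4}{48}+\frac{(1-c)v}{3m^2}\le0.1+0.3c+\frac{(1-c)v}{3m^2}.
\end{equation}

Adding \eqref{eq:Q} and \eqref{eq:P} bounds the left-hand side of \eqref{eq:PQ} by
$$1-\frac c5-v\left(\frac15-\frac{1-c}{12m^2}\right)\le1.$$
\end{IEEEproof}

\begin{theorem}\label{th3}
Consider the CW model, and let $K=\sqrt{1+4\tan^2(\kappa\tau/4)}$.
\begin{enumerate}[label=(\roman*)]
\item If $\pi\le\kappa\tau<2\pi$, every coast in the $x$-$y$ plane satisfies
$$\|r(t)\|\le\frac K{\sqrt2}\sqrt{\|r_0\|^2+\|r_1\|^2}.$$
\item If $\pi<\kappa\tau<2\pi$, every coast satisfies $\|r(t)\|\le\sigma_*\sqrt{\|r_0\|^2+\|r_1\|^2}$, where
$$\sigma_*=\frac1{\sqrt2}\begin{cases}|\sec(\kappa\tau/2)|,&\pi<\kappa\tau\le2\arccos(-1/3),\\ K,&2\arccos(-1/3)\le\kappa\tau<2\pi.\end{cases}$$
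\end{enumerate}
Both constants are attained at $t=\tau/2$ by coasts with $\|r_0\|=\|r_1\|>0$.
\end{theorem}
\begin{IEEEproof}
(i) Let $s=\kappa t-h\in[-h,h]$. Substitution shows that the columns of
$$A(s)=\begin{bmatrix}(\sin s)/S&0\\ 2(\cos s+c)/S&1\end{bmatrix},\qquad
B(s)=\frac1D\begin{bmatrix}4S-3h\cos s&-2(\cos s+c)\\ 6(h\sin s-sS)&4\sin s+3cs\end{bmatrix}$$
solve the first two equations of \eqref{eq:cw}. With $J=\mathrm{diag}(1,-1)$,
$$A(h)=B(h)=I,\qquad A(-s)=-JA(s),\qquad B(-s)=JB(s).$$
For $a,b\in\mathbb R^2$, the solution $r=Aa+Bb$ therefore has $r_1=a+b$ and $r_0=J(b-a)$. So the four columns are independent, every planar coast has this form, and
$$\|a\|^2+\|b\|^2=\tfrac12\left(\|r_0\|^2+\|r_1\|^2\right).$$
By the Cauchy-Schwarz inequality, it suffices to prove that
\begin{equation}\label{eq:dual}
\|A^\top e\|^2+\|B^\top e\|^2\le K^2=1+\frac{4m}{1-c}
\end{equation}
for every unit vector $e=(e_1,e_2)$. By symmetry and continuity, we may assume $0<s\le h$.

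With $v=1-\cos s$, we have $\cos s+c=m-v$ and $\sin^2s\le2v$. The Cauchy-Schwarz inequality with the weights $v$ and $m-v$ gives
$$\big(e_1\sin s+2e_2(m-v)\big)^2\le m\big(2e_1^2+4(m-v)e_2^2\big).$$
Consequently,
$$\|A^\top e\|^2\le e_2^2+\frac{2e_1^2+4(m-v)e_2^2}{1-c}=K^2-\frac{3me_1^2+4ve_2^2}{1-c}.$$
The rows of $B$ have squared norms $P$ and $Q$. By Lemma \ref{lem5},
$$\|B^\top e\|^2\le\left(|e_1|\sqrt P+|e_2|\sqrt Q\right)^2\le\left(\frac P{3m}+\frac Q{4v}\right)(3me_1^2+4ve_2^2)\le\frac{3me_1^2+4ve_2^2}{1-c}.$$
Adding the last two estimates proves \eqref{eq:dual}. For $a=(2m/S,1)$ and $b=0$, both end distances are $K$ and the distance at $s=0$ is $K^2$. So the constant is attained.

(ii) Now $c>0$. The normal motion is $z=\hat a\,(\sin s)/S-\hat b\,(\cos s)/c$, with $\hat a^2+\hat b^2=\frac12[z(-h)^2+z(h)^2]$. Hence
$$z^2\le\max\{S^{-2},c^{-2}\}\,(\hat a^2+\hat b^2).$$
Since $S^{-2}\le1/(1-c)\le K^2$, adding the in-plane bound gives the constant $\max\{K,1/c\}/\sqrt2$. It is attained either by the coast in (i) or by $x=y=0$, $z=\cos s$. Finally,
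$$K^2-\frac1{c^2}=\frac{(3c-1)(1+c)^2}{c^2(1-c)},$$
so the maximum changes branch at $c=1/3$.
\end{IEEEproof}

Thus the secant formula in \eqref{eq:old}, taken in absolute value, stays valid beyond $180^\circ$ up to $2\arccos(-1/3)\approx218.9^\circ$. It fails for the rest of the revolution. The singularity at $180^\circ$ comes only from the normal motion, since a planar half-period coast stays within $\sqrt5$ times its larger end distance.

\subsection{Impulse Design Under Path Constraints}
A trajectory with many impulses is handled by applying the bounds to each coast.

\begin{corollary}\label{cor2}
Let the TS orbit be circular with radius $\alpha$, and let $0<\rho<\bar\rho<\alpha$. Suppose that all intervals between impulses are shorter than $\pi/\kappa$. Put
$$\tau^*=\frac2\kappa\arccos\frac\rho{\bar\rho}.$$
\begin{enumerate}[label=(\roman*)]
\item In the CW model, the constraint $\|r\|\le\bar\rho$ holds for every choice of impulse positions in the ball $\|r\|\le\rho$ if and only if no interval exceeds $\tau^*$.
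\item In the two-body model with direct coasts, it holds for every such choice if no interval exceeds $\tau^*/\omega$, where $\omega^2=[7+(1-\bar\rho^2/\alpha^2)^{-3/2}]/8$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
By Corollary \ref{cor1} and the monotonicity of $\beta$, the worst CW coast of duration $\tau$ reaches exactly $\rho\sec(\kappa\tau/2)$. This proves (i). For (ii), take $\eta=\bar\rho/\alpha$ and $R^+=\ell=\alpha$ in Theorem \ref{th2}. Then $\omega\kappa\tau\le\kappa\tau^*<\pi$ and $\rho\sec(\omega\kappa\tau/2)\le\bar\rho$, so \eqref{eq:cond} holds.
\end{IEEEproof}

\section{Numerical Examples}
The values in this section are rounded evaluations of the formulas above.

\subsection{Formation Keeping in Low Orbit}
As in \cite{shakouri}, let the TS be on a circular orbit at an altitude of $400$ km. We take $\alpha=6778$ km and $\kappa=1.1314\times10^{-3}\ \mathrm{s}^{-1}$. Table \ref{tab1} compares the CW radii.

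\begin{table}[ht]
\caption{Bounding radii for the CW model, in km.}\label{tab1}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\tau$&$\|r_0\|$&$\|r_1\|$&Bound \eqref{eq:old}&Smallest radius\\ \hline
$200$ s&1&1&1.414&1.006\\
$1000$ s&1&1&1.414&1.185\\
$1700$ s&1&1&1.748&1.748\\
$1700$ s&1&0&1.236&1.066\\
$\pi/\kappa$ (planar)&1&1&not covered&2.236\\
$1.5\pi/\kappa$&1&1&not covered&4.931\\ \hline
\end{tabular}
\end{table}

The formation keeping example of \cite{shakouri} has impulse positions at $1$ km and an outer limit of $1.1$ km. The bound \eqref{eq:old} cannot certify this limit for any flight time. Corollary \ref{cor2} certifies it for all intervals up to $759$ s, whatever the directions of the impulse positions. The same figure holds in the exact two-body model, since $\omega-1\approx2.5\times10^{-9}$.

\subsection{A Widely Separated Pair}
Let $\alpha=42164$ km, $\kappa\tau=\pi/2$, and $\|r_0\|=\|r_1\|=3000$ km. The choice $\eta=0.101$ gives $\omega\approx1.000968$ and satisfies \eqref{eq:cond}. By Theorem \ref{th2}, every direct two-body coast stays within $4245.9$ km of the TS. The mirror pair of Remark \ref{rem1} reaches $3000\sqrt2\approx4242.6$ km. The nonlinear worst case over all end directions is therefore known to within $0.1\%$ without propagating a trajectory.

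\subsection{Discussions}
The results are sharp in different senses. Corollary \ref{cor1} is attained for every pair of end distances, while Theorem \ref{th3} gives the best constant for each flight time. Theorem \ref{th1} is attained by mirror pairs, but \eqref{eq:global} need not be attained for a given set of four end positions. Theorem \ref{th2} is optimal in the sense of Proposition \ref{prop1} only.

Coasts of half a period or more are treated only in the CW model, and coasts of a full period or more are not treated. All the results are upper bounds. They can still serve a keep-out constraint if a nominal coast is taken as the TS, since they then give a tube containing the coasts with perturbed end positions.

\section{Conclusions}
The separation of two spacecraft between impulses has been bounded by comparison with a scalar equation. For two direct arcs in a central field whose attraction per unit radius is nonincreasing, the normalized separation obeys an explicit bound in the four end positions, with equality for mirror pairs. For linearized motion about a direct arc, the method gives the exact worst-case radius. Under an explicit condition, a second-order correction makes this radius valid in the two-body model. For the CW model, the best constant is now known for all flight times below one period, apart from the half period, where no three-dimensional bound exists. Sharp bounds for longer coasts, and for nonlinear or eccentric motion beyond half a revolution, are left for future work.

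\end{document}
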